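\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\TT}{\widetilde{\mathcal{T}}}

\title{\bf Calibration without Additional Sample Splitting:
An Elementary Proof of Asymptotic Normality in Double Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibrating a propensity score on the observations that also enter the
estimating equation destroys the independence created by cross-fitting.
Klaassen, Rabenseifner, Kueck and Bach showed that the double machine learning
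(DML) estimator remains asymptotically linear and normal when the calibration
step obeys a uniform entropy condition. Their proof imports a local maximal
inequality and a deviation inequality for empirical processes. We give a short
proof that imports no result from empirical process theory. First, we control
the calibration term by repeated use of one elementary bound for random signs.
The key point is that the in-sample second moment has to be bounded only on a
single finite cover, where the same bound applies to the squared functions.
Second, we derive the theorem for all three of its sample-splitting schemes at
once. The complexity condition that we need is slightly weaker than the
original one, and one term of the remainder drops out.
\end{abstract}

\section{Introduction}
\subsection{Motivation}

Estimating the effect of a binary treatment $D$ on an outcome $Y$ from
observational data usually involves the propensity score
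\[
  m_0(x):=P(D=1\mid X=x),
\]
where $X$ collects the confounders \citep{rr83}. Weighting estimators divide
by a fitted version $\hat m$ and by $1-\hat m$, which makes them sensitive to
overconfident predictions. One remedy is calibration: $\hat m$ is replaced by
$f\circ\hat m$, where $f$ comes from a regression of $D$ on $\hat m(X)$, for
example an isotonic one.

In DML \citep{dml}, nuisance functions are trained outside the fold on which
they are evaluated. Given the training data they are fixed, and a variance
calculation controls their stochastic effect. This calculation fails once $f$
is fitted on the evaluation fold or on the whole sample. The main result of
\citet[Theorem~1]{krkb} is that the usual DML expansion nevertheless survives,
provided that the re-estimated component ranges over a class of limited
entropy. It allows general linear scores, unbounded envelopes and
distributions that change with the sample size, and it gives a rate for the
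remainder. We prove it in this generality by elementary means.

\subsection{Related Literature}

The proof of \citet{krkb} modifies that of Theorem~3.1 in \citet{dml}. The
terms created by calibration are bounded with two results of \citet{cck}: a
local maximal inequality (Theorem~5.2) and a deviation inequality
(Theorem~5.1). Most of the work lies in these two results. Entropy arguments
for isotonic calibration of cross-fitted nuisance functions also appear in
\citet{vdl24a,vdl24b}, who study inverse probability weights and doubly robust
inference.

The local maximal inequality builds on \citet{gk06} and \citet{vw11}. Its
standard proof chains up to the random empirical radius of the class, and then
bounds this radius through the supremum that is being estimated. This takes
the contraction principle for Rademacher processes, concavity properties of
the entropy integral and the inversion of an implicit entropy inequality. For
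unbounded envelopes, \citet{cck} also use the Hoffmann-J{\o}rgensen
inequality. The recent exposition by \citet{vdl26} likewise relies on
contraction and concavity.

Our argument combines devices that are known individually. Exchanging
observations with a ghost sample goes back to \citet{vc71}, and entropy bounds
by chaining to \citet{dudley67}. The closest precedent is
\citet{panchenko03}, who chains on the pooled sample and obtains bounds that
still contain the sample variance. Transferring a second moment from the ghost
sample at a single scale is the idea behind Le Cam's square-root trick; see
\citet{gz84} and \citet[Chapter~II]{pollard84}. Lemma~\ref{lem:finite} below
is a form of the finite-class bound of \citet{lrs15}, who also give the
coarsest cover a separate treatment. Following one selected function in place
of a supremum is common in information-theoretic generalization bounds
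\citep{sz20,cr23}. For bounded VC-subgraph classes, \citet{portier26} derives
relative deviation inequalities by symmetrization without concentration
tools. Our contribution is an arrangement of these devices that yields, in
about a page, the bound for unbounded classes that calibrated DML requires.

\textbf{Plan of the Paper.}
Section~\ref{sec:selection} bounds the empirical sum of a function chosen from
the data. Section~\ref{sec:dml} presents the algorithms, the assumptions and
the theorem. Section~\ref{sec:discussion} compares the two proofs. All proofs
are given in the Supplementary Material that follows the references.

\section{In-Sample Selection of Functions}\label{sec:selection}

A calibration step picks a function from a class and evaluates it on the data
that guided the choice. We bound the effect of such a choice, first for a
finite set and then under an entropy condition.

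We write $Pf=\int f\,dP$ and $\|f\|_{P,q}=(P|f|^q)^{1/q}$. If $\hat f$ depends
on the data, then $P\hat f$ integrates over its argument only. Data-dependent
functions are taken to be jointly measurable in the data and the argument.

\subsection{Selection from a Finite Set}

\begin{lemma}\label{lem:finite}
Let $\varepsilon$ be uniform on $\{-1,1\}^b$, and let
$v=v(\varepsilon)\in\R^b$ take at most $L$ values. With $|v|$ denoting the
Euclidean norm,
\[
  \E|\langle\varepsilon,v\rangle|\le\big(2\log(2L)\,\E|v|^2\big)^{1/2}.
\]
\end{lemma}

The right side involves the length of the selected vector only. The lengths of
the other candidates play no role.

\subsection{Selection under Uniform Entropy}

\begin{definition}\label{def:entropy}
Let $\F$ be a class of measurable functions with a real-valued measurable
envelope $F$, so that $|f|\le F$ for $f\in\F$. Put
\[
  H(t):=\sup_Q\sqrt{1+\log\mathsf N\big(t\|F\|_{Q,2},\F,L_2(Q)\big)},
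  \qquad
  \J(\tau):=\int_0^\tau H(t)\,dt .
\]
Here $Q$ ranges over finitely supported probability measures, and
$\mathsf N(r,\F,L_2(Q))$ is the least number of closed balls of radius $r$
that cover $\F$. For $\tau>0$, call $(F,\tau)$ admissible for $\F$ if
\[
  \sup_{f\in\F}\|f\|_{P,2}\le\tau\|F\|_{P,2}<\infty
  \qquad\text{and}\qquad \J(\tau)<\infty .
\]
\end{definition}

\begin{lemma}[Selection Bound]\label{lem:selection}
Let $W_1,\dots,W_b$ be independent with law $P$, and let $(F,\tau)$ be
admissible for $\F$. Every $\hat f\in\F$ chosen as a function of
$W_1,\dots,W_b$ satisfies
\begin{equation}\label{eq:selection}
  \E\Big|\sum_{i=1}^b\big(\hat f(W_i)-P\hat f\big)\Big|
  \le 31\sqrt b\,\|F\|_{P,2}\,\J(\tau)+8H(\tau)^2\,\E\max_{i\le b}F(W_i).
\end{equation}
\end{lemma}

Because $H$ is nonincreasing, $H(\tau)\le\J(\tau)/\tau$. Moreover,
$\E\max_{i\le b}F(W_i)\le(\sum_{i\le b}\E F(W_i)^q)^{1/q}=b^{1/q}\|F\|_{P,q}$
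for $q>2$. For every $b\le n$, Lemma~\ref{lem:selection} therefore gives
\begin{equation}\label{eq:gamma-bound}
  \E\Big|\sum_{i=1}^b\big(\hat f(W_i)-P\hat f\big)\Big|
  \le 31\sqrt n\,\Gamma_n(\F),
\end{equation}
where, with the infimum taken over admissible pairs,
\[
  \Gamma_n(\F):=\inf_{(F,\tau)}\Big\{\|F\|_{P,2}\,\J(\tau)
  +n^{1/q-1/2}\,\|F\|_{P,q}\,\frac{\J(\tau)^2}{\tau^2}\Big\}.
\]

\section{Calibrated Double Machine Learning}\label{sec:dml}

\subsection{Setting and Algorithms}

Let $W_1,\dots,W_N$ be independent with law $P\in\mathcal P_N$. The target
$\theta_0\in\R$ solves $P\psi(\cdot\,;\theta_0,\eta_0)=0$ for a linear score
\[
  \psi(w;\theta,\eta)=\psi^a(w;\eta)\,\theta+\psi^b(w;\eta).
\]
The nuisance parameter $\eta=(\eta^{(1)},\eta^{(2)})$ lies in a convex set
$T=T^{(1)}\times T^{(2)}$, and $\eta^{(2)}$ is the component to be calibrated.
We abbreviate $\psi_\eta:=\psi(\cdot\,;\theta_0,\eta)$ and
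$\psi^a_\eta:=\psi^a(\cdot\,;\eta)$. The number of folds $K\ge2$ is fixed, and
$n=N/K$ is an integer. Constants implied by $\lesssim$ depend neither on $N$
nor on $P$.

\begin{algorithm}[!ht]
\caption{(blockwise calibration) DML 2 Algorithm}\label{alg}
{\small
\begin{algorithmic}[1]
\State \textbf{Input:} The sample, a partition of $\{1,\dots,N\}$ into folds
$I_1,\dots,I_K$ of size $n$, and a refinement $\B$ of it into at most $2K$
blocks. Both partitions are independent of the sample.
\State For each block $B\subseteq I_k$, compute $\hat\eta^{(1)}_B$ from the
observations outside $I_k$.
\State For each block $B$, compute a calibrated element $\tilde\eta^{(2)}_B$,
which may use all $N$ observations. Put
$\tilde\eta_B:=(\hat\eta^{(1)}_B,\tilde\eta^{(2)}_B)$.
\State Return the solution $\tilde\theta_0$ of
$\sum_{B\in\B}\sum_{i\in B}\psi(W_i;\tilde\theta_0,\tilde\eta_B)=0$
(any value if there is no unique solution).
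\end{algorithmic}}
\end{algorithm}

Algorithm~\ref{alg} contains the three procedures covered by Theorem~1 of
\citet{krkb}. For their Algorithm~3 (calibration within each fold) and their
Algorithm~5 (calibration on the full sample), the blocks are the folds. Their
Algorithm~4 calibrates along a second partition $(\tilde I_1,\tilde I_2)$, and
the blocks are the sets $I_k\cap\tilde I_j$. In each case their estimating
equation is a constant multiple of the one above.

\subsection{Assumptions and Asymptotic Normality}

Fix $0<c_0\le c_1$ and $q>2$, and let $\delta_N\ge N^{-1/2}$ and $\Delta_N$
tend to zero. The first assumption restates Assumption~3 of \citet{krkb}.

\begin{assumption}[Score and Nuisance Estimators]\label{as:dml}
For every $N\ge3$ and $P\in\mathcal P_N$, the map $\eta\mapsto P\psi_\eta$ is
twice continuously Gateaux-differentiable on $T$, and there is a set
$\TT_N=\TT_N^{(1)}\times\TT_N^{(2)}\subseteq T$ containing $\eta_0$ with the
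following properties.
\begin{enumerate}
\item[(a)] For each block, $\tilde\eta_B\in\TT_N$ with probability at least
$1-\Delta_N$.
\item[(b)] $\|\psi_\eta\|_{P,q}\le c_1$ and $\|\psi^a_\eta\|_{P,q}\le c_1$ for
all $\eta\in\TT_N$.
\item[(c)] $J_0:=P\psi^a_{\eta_0}$ satisfies $c_0\le|J_0|\le c_1$, and
$P\psi_{\eta_0}^2\ge c_0$.
\item[(d)] With all suprema taken over $\eta\in\TT_N$,
\begin{align*}
  r_N&:=\sup_\eta|P\psi^a_\eta-J_0|\le\delta_N,\\
  r_N'&:=\sup_\eta\big\|\psi_{(\eta^{(1)},\eta_0^{(2)})}-\psi_{\eta_0}
        \big\|_{P,2}\le\delta_N,\\
  \lambda_N&:=\sup_\eta\Big|\partial_rP\psi_{\eta_0+r(\eta-\eta_0)}
        \big|_{r=0}\Big|\le\delta_NN^{-1/2},\\
  \lambda_N'&:=\sup_{\eta,\;0<r<1}\big|\partial_r^2
        P\psi_{\eta_0+r(\eta-\eta_0)}\big|\le\delta_NN^{-1/2}.
\end{align*}
\end{enumerate}
\end{assumption}

The effect of calibration on the score is described by the class
\[
  \F_2(\eta^{(1)}):=\big\{\psi_{(\eta^{(1)},\eta^{(2)})}
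  -\psi_{(\eta^{(1)},\eta_0^{(2)})}:\eta^{(2)}\in\TT_N^{(2)}\big\}.
\]
Let $\F_2^a(\eta^{(1)})$ be the same class formed from $\psi^a$.

\begin{assumption}[Complexity of the Calibration Step]\label{as:complexity}
There are sequences $\tilde r_N\to0$ and $\tilde r_N^a\to0$ such that,
uniformly over $P\in\mathcal P_N$ and $\eta^{(1)}\in\TT_N^{(1)}$,
\[
  \Gamma_n\big(\F_2(\eta^{(1)})\big)\lesssim\tilde r_N
  \qquad\text{and}\qquad
  \Gamma_n\big(\F_2^a(\eta^{(1)})\big)\lesssim\tilde r_N^a .
\]
\end{assumption}

Assumption~\ref{as:complexity} is implied by Assumption~4 of \citet{krkb}.
Part~(i) of the latter supplies an envelope $F$ of $\F_2(\eta^{(1)})$ and
numbers $\sigma_n>0$, $u_n$ and $V_n$ such that
\[
  \sup_{f\in\F_2(\eta^{(1)})}\|f\|_{P,2}\le\sigma_n\le\|F\|_{P,2},\qquad
  \J\big(\sigma_n/\|F\|_{P,2}\big)\le u_n,\qquad \|F\|_{P,q}\le V_n,
\]
and
\[
  u_n\|F\|_{P,2}+\sigma_n\sqrt{\log n}
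  +n^{1/q-1/2}V_n\Big(\frac{u_n^2\|F\|_{P,2}^2}{\sigma_n^2}\vee\log n\Big)
  \lesssim\tilde r_N .
\]
The choice $\tau=\sigma_n/\|F\|_{P,2}$ shows that the left side is at least
$\Gamma_n(\F_2(\eta^{(1)}))$, even with both logarithmic terms deleted.
Part~(ii) imposes the same conditions on $\F_2^a(\eta^{(1)})$, along with a
bound on means that we do not use. If $\psi^a$ does not involve $\eta^{(2)}$,
as for the average treatment effect, then $\F_2^a(\eta^{(1)})=\{0\}$ and its
$\Gamma_n$ is zero.

\begin{theorem}[\citealp{krkb}, Theorem~1]\label{thm:main}
Let $\tilde\theta_0$ be given by Algorithm~\ref{alg}, and suppose that
Assumptions~\ref{as:dml} and~\ref{as:complexity} hold. Put
$\sigma^2:=J_0^{-2}P\psi_{\eta_0}^2$ and
$\bar\psi:=-\sigma^{-1}J_0^{-1}\psi_{\eta_0}$. Then, uniformly over
$P\in\mathcal P_N$,
\begin{equation}\label{eq:main}
  \sqrt N\sigma^{-1}(\tilde\theta_0-\theta_0)
  =\frac1{\sqrt N}\sum_{i=1}^N\bar\psi(W_i)+O_P(\rho_N+\tilde r_N)
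  \rightsquigarrow\mathcal N(0,1),
\end{equation}
where
$\rho_N:=N^{-1/2}+r_N+r_N'+N^{1/2}\lambda_N+N^{1/2}\lambda_N'\le5\delta_N$.
\end{theorem}

\begin{remark}
The remainder in \citet{krkb} is
$\tilde\rho_N=\rho_N+\tilde r_N+\tilde r_N^a$, so \eqref{eq:main} implies
their conclusion. Their bound $\tilde\rho_N\lesssim\delta_N$ presupposes
$\tilde r_N+\tilde r_N^a\lesssim\delta_N$, which can always be arranged by
enlarging $\delta_N$. The requirement $q>2$ is part of their Assumption~4.
Their display has $\hat\theta_0$ for $\tilde\theta_0$ and $N^{-1}$ in front of
the sum, and their $\bar\psi$ lacks the minus sign. These are misprints. The
score $\psi=w-\theta$ of the sample mean determines the normalization and the
sign used here.
\end{remark}

\section{Discussion}\label{sec:discussion}

We keep the decomposition of the score used by \citet{dml} and \citet{krkb}.
The difference lies in the calibration term. Only a bound in probability is
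asserted, so a first moment suffices, and Markov's inequality replaces the
deviation inequality. This accounts for the logarithmic terms missing from
Assumption~\ref{as:complexity}.

That observation alone would leave the local maximal inequality to be proved.
The main simplification is the proof of Lemma~\ref{lem:selection}, which
avoids the tools behind that inequality for three reasons. First, the chain
starts at the nonrandom relative scale $\tau$. The entropy integral is never
evaluated at a random point, so it needs neither a concavity argument nor an
inversion. Second, only the coarsest approximation of $\hat f$ requires an
in-sample second moment. It takes finitely many values, and squaring does not
increase their number, so counting replaces the contraction principle. Third,
this step is carried out with the pooled sample held fixed. The largest
envelope value is then a constant, which makes the Hoffmann-J{\o}rgensen
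inequality unnecessary.

No generality is lost on the way. For a countable class, letting $\hat f$
nearly maximize the absolute centered sum turns \eqref{eq:selection} into a
bound on the expected supremum, and this bound implies that of
\citet[Theorem~5.2]{cck}. As in the original theorem, the nuisance rates in
Assumption~\ref{as:dml} are hypotheses, to be checked for each model and
calibration method.

\clearpage
\appendix
\section*{Supplementary Material}
\section{Proofs}

\subsection{Proofs for Section~\ref{sec:selection}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:finite}]
Let $t>0$. Since $\cosh x\le e^{x^2/2}$, every fixed $u\in\R^b$ satisfies
$\E\exp(t\langle\varepsilon,u\rangle-t^2|u|^2/2)\le1$. Summing over the values
of $v$ and their negatives gives
\[
  \E\exp\big(t|\langle\varepsilon,v\rangle|-t^2|v|^2/2\big)\le2L .
\]
By Jensen's inequality,
$\E|\langle\varepsilon,v\rangle|\le\log(2L)/t+t\,\E|v|^2/2$. Take the infimum
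over $t$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:selection}]
\emph{Step 1 (ghost sample).}
Take $2b$ independent draws $Z_{i,s}$ from $P$, with $i\le b$ and $s=\pm1$,
and an independent uniform sign vector $\varepsilon$. Realize the sample as
$W_i=Z_{i,\varepsilon_i}$, and put $W_i'=Z_{i,-\varepsilon_i}$. Then $(W_i')$
is an independent copy of $(W_i)$. For a function $g$, define
\[
  S(g):=\sum_{i}\big(g(W_i)-g(W_i')\big),\qquad
  R(g):=\sum_{i}g(W_i')^2,\qquad
  \|g\|^2:=\sum_{i,s}g(Z_{i,s})^2 .
\]
The choice of $\hat f$ does not involve $(W_i')$. Conditioning on $(W_i)$
therefore shows that the left side of \eqref{eq:selection} is at most
$\E|S(\hat f)|$, and that
\begin{equation}\label{eq:ghost}
  \E R(\hat f)\le b\,\tau^2\|F\|_{P,2}^2 .
\end{equation}

Until Step 4, hold $Z=(Z_{i,s})$ fixed and let $\E_\varepsilon$ average over
the signs. The seminorm $\|\cdot\|$ and the number $M:=\max_{i,s}F(Z_{i,s})$
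are then fixed, while $\hat f$ varies with $\varepsilon$. We have
$S(g)=\langle\varepsilon,v\rangle$ for $v_i=g(Z_{i,1})-g(Z_{i,-1})$, and
$|v|^2\le2\|g\|^2$. If $g$ depends on $\varepsilon$ but ranges over at most
$L$ functions, Lemma~\ref{lem:finite} yields
\begin{equation}\label{eq:basic}
  \E_\varepsilon|S(g)|\le2\big(\log(2L)\,\E_\varepsilon\|g\|^2\big)^{1/2}.
\end{equation}

\emph{Step 2 (reduction to one cover).}
For $j\ge0$ put $\tau_j:=2^{-j}\tau$ and $h_j:=H(\tau_j)$. The seminorm
$\|\cdot\|$ is a multiple of $\|\cdot\|_{Q,2}$, where $Q$ is the empirical
measure of $Z$. Hence $\F$ is covered by at most $e^{h_j^2-1}$ balls of
$\|\cdot\|$-radius $\tau_j\|F\|$, chosen without reference to $\varepsilon$.
Clip their centers to $[-F,F]$, which can only bring them closer to each
member of $\F$. Let $f_j$ be a center nearest to $\hat f$, so that
\[
  |f_j|\le F\qquad\text{and}\qquad\|\hat f-f_j\|\le\tau_j\|F\| .
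\]
In particular $S(f_j)\to S(\hat f)$. The increment $f_j-f_{j-1}$ has seminorm
at most $3\tau_j\|F\|$. It ranges over at most $e^{2h_j^2-2}$ functions, so
\eqref{eq:basic} applies with $\log(2L)\le2h_j^2$. Since
$\tau_jh_j\le2\int_{\tau_{j+1}}^{\tau_j}H(t)\,dt$, summing over $j$ gives
\begin{equation}\label{eq:links}
  \E_\varepsilon|S(\hat f)-S(f_0)|
  \le6\sqrt2\,\|F\|\sum_{j\ge1}\tau_jh_j
  \le12\sqrt2\,\|F\|\,\J(\tau).
\end{equation}

\emph{Step 3 (the coarsest cover).}
Put $x:=(\E_\varepsilon\|f_0\|^2)^{1/2}$. Both $f_0$ and $f_0^2$ range over at
most $e^{h_0^2-1}$ functions, and $\|f_0^2\|\le M\|f_0\|$. By
\eqref{eq:basic},
\[
  \E_\varepsilon|S(f_0)|\le2h_0x
  \qquad\text{and}\qquad
  \E_\varepsilon|S(f_0^2)|\le2h_0Mx .
\]
The definitions of $S$ and $R$ give
\[
  \|f_0\|^2=2R(f_0)+S(f_0^2)\le4R(\hat f)+4\tau^2\|F\|^2+S(f_0^2).
\]
With $y:=2(\E_\varepsilon R(\hat f)+\tau^2\|F\|^2)^{1/2}$, averaging over the
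signs yields $x^2\le y^2+2h_0Mx$. Thus $x\le y+2h_0M$, and
\begin{equation}\label{eq:root}
  \E_\varepsilon|S(f_0)|\le2h_0y+4h_0^2M .
\end{equation}

\emph{Step 4 (averaging over $Z$).}
Adding \eqref{eq:links} and \eqref{eq:root}, we obtain for every $Z$
\[
  \E_\varepsilon|S(\hat f)|\le12\sqrt2\,\|F\|\,\J(\tau)+2h_0y+4h_0^2M .
\]
The covers no longer appear, and both sides are measurable in $Z$. We have
$\E\|F\|^2=2b\|F\|_{P,2}^2$, so \eqref{eq:ghost} gives
$\E y^2\le12b\,\tau^2\|F\|_{P,2}^2$. Also $\tau h_0\le\J(\tau)$ and
$\E M\le2\,\E\max_iF(W_i)$. By Jensen's inequality,
\[
  \E|S(\hat f)|\le(24+4\sqrt3)\sqrt b\,\|F\|_{P,2}\,\J(\tau)
  +8h_0^2\,\E\max_{i\le b}F(W_i),
\]
and $24+4\sqrt3<31$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:dml}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Replace $\hat\eta_B^{(1)}$ by $\eta_0^{(1)}$ whenever it falls outside
$\TT_N^{(1)}$, and $\tilde\eta_B^{(2)}$ by $\eta_0^{(2)}$ whenever it falls
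outside $\TT_N^{(2)}$. This alters $\tilde\theta_0$ with probability at most
$2K\Delta_N\to0$, and $\hat\eta_B^{(1)}$ still uses no observation from $B$.
We may therefore assume that $\tilde\eta_B\in\TT_N$ always.

\emph{Step 1 (one block).}
Fix a block $B$. Condition on the partitions, on any auxiliary randomization
of the learners and on the observations outside $B$. The at most $n$
observations in $B$ remain independent with law $P$, and
$\eta^\circ:=(\hat\eta_B^{(1)},\eta_0^{(2)})\in\TT_N$ is fixed. Write
$\eta:=\tilde\eta_B$ and $\nu(f):=\sum_{i\in B}(f(W_i)-Pf)$. Since
$P\psi_{\eta_0}=0$,
\begin{align*}
  \sum_{i\in B}(\psi_\eta-\psi_{\eta_0})(W_i)
  &=\nu(\psi_\eta-\psi_{\eta^\circ})+\nu(\psi_{\eta^\circ}-\psi_{\eta_0})
    +|B|\,P\psi_\eta,\\
  \sum_{i\in B}\big(\psi^a_\eta(W_i)-J_0\big)
  &=\nu(\psi^a_\eta-\psi^a_{\eta^\circ})+\nu(\psi^a_{\eta^\circ})
    +|B|\,(P\psi^a_\eta-J_0).
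\end{align*}
We bound the conditional first absolute moments of the terms on the right.
\begin{itemize}
\item The first terms involve functions selected from
$\F_2(\hat\eta_B^{(1)})$ and $\F_2^a(\hat\eta_B^{(1)})$. By
\eqref{eq:gamma-bound} and Assumption~\ref{as:complexity}, they contribute at
most constant multiples of $\sqrt n\,\tilde r_N$ and $\sqrt n\,\tilde r_N^a$.
\item The second terms involve fixed functions, for which
$\E\nu(f)^2\le nPf^2$. They contribute at most $\sqrt n\,r_N'$ and
$\sqrt n\,c_1$.
\item Taylor's formula for $r\mapsto P\psi_{\eta_0+r(\eta-\eta_0)}$ gives
$|P\psi_\eta|\le\lambda_N+\lambda_N'/2$ for every $\eta\in\TT_N$. The third
terms therefore contribute at most $n(\lambda_N+\lambda_N')$ and $nr_N$.
\end{itemize}
These bounds are nonrandom, so they also hold without the conditioning.

\emph{Step 2 (the estimating equation).}
Define
\[
  \xi_N:=\frac1{\sqrt N}\sum_{B\in\B}\sum_{i\in B}
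        (\psi_{\tilde\eta_B}-\psi_{\eta_0})(W_i),
  \qquad
  \hat J_0:=\frac1N\sum_{B\in\B}\sum_{i\in B}\psi^a_{\tilde\eta_B}(W_i),
\]
and $G_N:=N^{-1/2}\sum_{i=1}^N\bar\psi(W_i)$. Summing Step 1 over at most $2K$
blocks gives
\[
  \E|\xi_N|\lesssim\rho_N+\tilde r_N,
  \qquad
  \E|\hat J_0-J_0|\lesssim N^{-1/2}(\tilde r_N^a+1)+r_N\lesssim\rho_N .
\]
Since $|J_0|\ge c_0$, Markov's inequality shows that $|\hat J_0|\ge c_0/2$
with probability tending to one, that $J_0/\hat J_0=1+O_P(\rho_N)$, and that
$\xi_N=O_P(\rho_N+\tilde r_N)$, all uniformly over $\mathcal P_N$. When
$\hat J_0\neq0$, the linear estimating equation has a unique solution, and
\[
  \sqrt N\sigma^{-1}(\tilde\theta_0-\theta_0)
  =\frac{J_0}{\hat J_0}\Big(G_N-\frac{\xi_N}{\sigma J_0}\Big).
\]
Here $\E G_N^2=1$ and $|\sigma J_0|=\|\psi_{\eta_0}\|_{P,2}\ge\sqrt{c_0}$.
This proves the expansion in \eqref{eq:main}.

Finally, $\bar\psi$ has mean zero and variance one, and
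$\|\bar\psi\|_{P,q}\le c_1/\sqrt{c_0}$ with $q>2$. Lyapunov's central limit
theorem gives $G_N\rightsquigarrow\mathcal N(0,1)$ along every sequence
$P_N\in\mathcal P_N$. As $\rho_N+\tilde r_N\to0$, the left side of
\eqref{eq:main} has the same limit along every such sequence, which is the
asserted uniform convergence.
\end{proof}

\end{document}
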